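\documentclass[onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algcompatible}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Stochastic Generalized Belief Propagation\\ at a Cost Independent of the Alphabet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parent-to-child generalized belief propagation (GBP) spends $O(d^{|P|})$ operations on a message from a region $P$ to a region $R$, where $d$ is the alphabet size. Haddadpour, Jafari Siavoshani and Noshad showed that a stochastic version of GBP lowers this exponent on the edges that meet two topological conditions. Their exponent is never below $(|P|+|R|)/2$.

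In this paper, we remove both the topological conditions and the dependence on $d$. For contractive GBP with regions of bounded size and degree, we give an algorithm that returns, for any entry of any message, a bounded random number whose mean is \emph{exactly} the value of that entry at the fixed point. Its expected cost is polynomial in the dynamic range of the model, the inverse contraction gap, and a growth constant of the graph that is bounded on lattices. When these are fixed, an exact sample from a GBP belief costs $O(1)$ operations. Mean square error $\epsilon$ costs $O(1/\epsilon)$ operations for one entry and $O(d^{|R|}/\epsilon)$ for a whole message. Finally, we prove that both orders are optimal when $\epsilon\ge d^{-|P\setminus R|}$.
\end{abstract}

\section{Introduction}
Message-passing algorithms are a standard tool for approximating the marginals of a graphical model. Belief propagation (BP) is the simplest of them, but short cycles can make it inaccurate. The generalized belief propagation (GBP) algorithm of Yedidia et al.\ \cite{yfw} accounts for such cycles by passing messages between regions of variables. The price is a cost of $O(d^{|P|})$ for each message leaving a region $P$. Elimination inside a region can replace $|P|$ by a width parameter \cite{welling}, but the cost remains a power of the alphabet size $d$.

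Randomization is one way to reduce this cost. For pairwise models, the stochastic BP algorithm of Noorshams and Wainwright \cite{nw} reaches mean square error $\epsilon$ in $O(d/\epsilon)$ operations per edge, provided that the update is a Euclidean contraction. Haddadpour et al.\ \cite{hjn} extended this method to region graphs. Their main theorem states that the resulting algorithm, SGBP, is cheaper than GBP on an edge if and only if two topological conditions hold. These conditions fail on every edge of the usual region graph of a periodic square grid (see \S\ref{sec:examples}). Variance-reduced methods for general stochastic fixed-point equations, such as \cite{diak}, update the whole iterate, so their cost also grows with $d$.

A second line of work avoids the alphabet altogether, at the price of a worse dependence on $\epsilon$. Particle BP \cite{im} with $N$ particles costs $N^2$ per pairwise update and has error $O(N^{-1/2})$ on trees, which amounts to a cost of order $\epsilon^{-2}$; see \cite{ifs,ltd} for extensions and faster variants. On a region $P$, the corresponding update costs $N^{|P|}$. For Bellman equations, costs polynomial in $1/\epsilon$ and free of the number of states are obtained in \cite{grill,bjkk}; see also \cite{onestate}. Unbiased estimators of finite cost and variance are known for smooth nested expectations of a fixed depth \cite{sw}. These results do not cover GBP. Its fixed point is an infinitely nested expectation, its derivative has entries of both signs, and the contraction assumed in \cite{nw,hjn} holds only in a Euclidean norm.

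In this work, we show that the GBP fixed point can be sampled without bias, on every edge, at an expected cost that does not depend on $d$. We assume the contraction condition of \cite{hjn} and a bounded dynamic range. The proof has three steps. First, we show that Euclidean stability implies entrywise stability, with constants free of $d$. Second, a particle method gives a coarse fixed point and a coarse inverse Jacobian. Third, the remaining error is sampled exactly by a subcritical branching recursion.

Several ideas are borrowed. The first step is a quantitative Wiener lemma in the spirit of \cite{gk,ss}, for operators similar to those of \cite{kuts}; we prove the version that we need. Correcting a coarse solution by simulation goes back to Halton \cite{halton}, and linearization around a coarse estimate is used in \cite{grill}. Branching representations of nonlinear equations are classical \cite{mckean}. We also use Bernoulli factories \cite{ko,np,huber} and the Poisson estimator \cite{bprf}.

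In \S\ref{sec:problem}, we state the problem and the assumptions. In \S\ref{sec:alg}, we present the algorithm, its convergence rate and a matching lower bound. Two examples follow in \S\ref{sec:examples}. The supporting lemmas are proved in the Appendix.

\section{Problem Statement}\label{sec:problem}
\subsection{Notation}
Let $\mc X=\{1,\dots,d\}$, where $d\ge2$. A \emph{table} is a real function of finitely many variables with values in $\mc X$. We write $\av f$ for the average of the entries of $f$, and $\|f\|_2^2=\av{f^2}$. For a family $m=(m_e)$ of tables, $\|m\|_2^2=\sum_e\|m_e\|_2^2$, and $\|m\|_\infty$ is the largest absolute entry.

A \emph{sampler} for $f$ is a randomized procedure that, on input $x$, returns a number with mean $f(x)$. Each call uses fresh randomness. The sampler is \emph{bounded by} $\sigma$ if its output always lies in $[-\sigma,\sigma]$. We charge one operation for reading an entry of a factor or of an adjacency list, for drawing a uniform symbol or a uniform real number, and for exact real arithmetic, including $\exp$ and $\log$. There is no preprocessing. Constants in $O(\cdot)$, including those in exponents, depend only on the structural constant $k$ defined below.

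\subsection{Graphical Model and Region Graph}
We consider a distribution $p(x)\propto\prod_a\phi_a(x_a)$ with nonnegative factors. A region is a set of variables and factors that contains the variables of each of its factors. A region graph $G_r=(\mc R,\mc E_r)$ has edges $P\to R$ from regions to subregions \cite{yfw}. We write $|R|$ for the number of variables of $R$, and $\mc E(R)$ for the set consisting of $R$ and its descendants. The product of the factors in $R$ is $\Phi_R$, and the product of those in $P$ but not in $R$ is $\Phi_{P\setminus R}$.

\subsection{Parent-to-child GBP Algorithm}
Each edge $e=(P\to R)$ carries a message $m_e$, which is a table on the set $R_e$ of variables of $R$. The belief of a region is
\begin{equation}\label{eq:belief}
b_R\propto\Phi_R\prod_{(I\to J):\ I\notin\mc E(R),\ J\in\mc E(R)}m_{I\to J}.
\end{equation}
Let $N(e)$ be the set of edges from outside $\mc E(P)$ into $\mc E(P)\setminus\mc E(R)$. Let $D(e)$ be the set of edges, other than $e$, from $\mc E(P)\setminus\mc E(R)$ into $\mc E(R)$. The update is
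\begin{equation}\label{eq:gbp}
\Upsilon_e(m)=\frac{Y_e}{\av{Y_e}},\qquad
Y_e(x_R)=d^{-|P\setminus R|}\sum_{x_{P\setminus R}}\Phi_{P\setminus R}\,
\frac{\prod_{f\in N(e)}m_f}{\prod_{f\in D(e)}m_f}.
\end{equation}
Thus messages are \emph{normalized} to have average one. The iteration starts from the all-one messages.

Let $T_{PR}$ be the set of variables that occur in the ratio of messages in \eqref{eq:gbp}. According to \cite[Theorem~1 and Corollary~1]{hjn}, an SGBP update costs $O(d^{\eta_{PR}})$, where
\begin{equation}\label{eq:eta}
\eta_{PR}=\max\big\{|T_{PR}|,\ |R|+|(P\setminus R)\setminus T_{PR}|,\ |R|+|(P\setminus R)\cap T_{PR}|\big\}.
\end{equation}
This is below $|P|$ if and only if $T_{PR}$ meets $P\setminus R$ without containing it. Averaging the last two terms shows that $\eta_{PR}\ge(|P|+|R|)/2$.

\subsection{Local Rules and Stability}
Damped, sequential and logarithmic forms of \eqref{eq:gbp} can be treated at no extra cost, so we work with a class of updates that contains them.

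A \emph{circuit} is a list of tables. Each is an input, a factor, a constant, or the result of applying a \emph{gate} to earlier tables. The gates are $f+g$, $fg$, $\exp f$, $\log f$, and the average of $f$ over one variable. Division is available through $1/f=\exp(-\log f)$. A circuit is \emph{$L$-safe} at an input if all its tables lie in $[-L,L]$ and all arguments of logarithms are at least $1/L$.

\begin{definition}
Let the message indices be the vertices of an undirected \emph{dependency graph}. A map $F$ on message vectors is a \emph{local rule} if each $F_e(m)$ is computed from the messages at distance at most one from $e$ by a circuit of at most $k$ tables, each on at most $k$ variables.
\end{definition}

The map $\Upsilon$ is a local rule when $e$ is joined to the members of $N(e)\cup D(e)$. In this case we take $k$ to bound also the number of factors in a region and the number of messages in \eqref{eq:belief}. The \emph{growth constant} $v$ is the least number such that every ball of radius $r$ in the dependency graph has at most $v(r+1)^k$ vertices. We always have $v\le|\mc E_r|$. For periodic region graphs on lattices of dimension at most $k$, the constant $v$ is bounded independently of the size of the lattice.

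\begin{definition}\label{def:stable}
Let $m^{(t+1)}=F(m^{(t)})$, where $m^{(0)}$ is the all-one or the all-zero vector. For $L\ge\max\{2,v\}$, the rule $F$ is \emph{$L$-stable} if the iterates lie in a closed convex set $\mc K$ on which all circuits of $F$ are $L$-safe and
\begin{equation}\label{eq:stable}
\|F'(m_t)\cdots F'(m_1)\|_2\le Le^{-t/L}\qquad\text{for all }t\ge1\text{ and }m_1,\dots,m_t\in\mc K.
\end{equation}
\end{definition}

We say that a model has \emph{dynamic range} $B\ge2$ if $\phi_a\le B$ for every factor, $\av{\Phi_R}\ge1/B$ for every region, and all entries of the GBP iterates lie in $[1/B,B]$. Upper and lower bounds on the messages also enter the constants in \cite[Theorem~2]{nw} and \cite[Theorem~2]{hjn}. The contraction condition of those papers is covered by the following lemma.

\begin{lemma}\label{lem:contr}
Suppose that the model has dynamic range $B$ and that, for some $0<\nu\le1$,
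\[
\|\Upsilon(m)-\Upsilon(m')\|\le\Big(1-\frac\nu2\Big)\|m-m'\|
\]
on a convex, relatively open set of positive normalized message vectors that contains the iterates. The norm may be $\|\cdot\|_2$ or the Euclidean norm of the concatenated probability vectors $d^{-|R_e|}m_e$. Then $\Upsilon$ is $L$-stable with $L=(Bv/\nu)^{O(1)}$.
\end{lemma}

\section{Unbiased Stochastic Generalized Belief Propagation Algorithm}\label{sec:alg}
In this section, $F$ is an $L$-stable local rule, and $k$ and $L$ are known to the algorithm. We first explain how to apply a linear operator by sampling. We then state three lemmas and assemble the algorithm from them.

Let $p(a,b)=(\one\{a=b\}+1/d)/2$. For $x\in\mc X^{R_e}$ and $y\in\mc X^{R_f}$, define
\[
\pi_{ef}(x,y)=d^{-|R_f\setminus R_e|}\prod_{i\in R_e\cap R_f}p(x_i,y_i).
\]
To draw $y$ from $\pi_{ef}(x,\cdot)$, we keep each shared variable with probability $1/2$ and draw all other variables uniformly. The \emph{density} $\kappa^A$ of a linear operator $A$ on message vectors is defined by
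\[
(Ah)_e(x)=\sum_f\sum_y\pi_{ef}(x,y)\,\kappa^A_{ef}(x,y)\,h_f(y).
\]
We measure it by
\[
\|A\|_*=2^k\max\Big\{\max_e\sum_f\|\kappa^A_{ef}\|_\infty,\ \max_f\sum_e\|\kappa^A_{ef}\|_\infty\Big\}.
\]
In the Appendix we check that this norm is submultiplicative and dominates the operator norms for $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The operator has \emph{reach} $r$ if $\kappa^A_{ef}=0$ whenever $e$ and $f$ are at distance more than $r$. If the ball of radius $r$ around $e$ has $n_e$ elements, then
\begin{equation}\label{eq:step}
(Ah)_e(x)=\E\big[n_e\,\kappa^A_{ef}(x,y)\,h_f(y)\big],
\end{equation}
where $f$ is uniform in the ball and $y\sim\pi_{ef}(x,\cdot)$. Hence one sample of the density and one independent sample of $h$ give a sample of $Ah$.

\begin{lemma}[Entrywise stability]\label{lem:uniform}
For all $m_1,\dots,m_t\in\mc K$,
\[
\|F'(m_t)\cdots F'(m_1)\|_*\le L^{O(1)}e^{-t/(2L)}.
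\]
The rule has a unique fixed point $m^*$ in $\mc K$, and $\|m^{(t)}-m^*\|_\infty\le L^{O(1)}e^{-t/(2L)}$.
\end{lemma}

We write $J=F'(m^*)$. By Lemma~\ref{lem:uniform}, $\|(I-J)^{-1}\|_*\le L^{O(1)}$.

\begin{lemma}[Coarse solution]\label{lem:coarse}
For $0<\tau\le1/4$, there are a vector $\bar m$ and an operator $G$ of reach $T=O(L\log(L/\tau))$ such that
\[
\|\bar m-m^*\|_\infty\le\tau,\qquad\|G-(I-J)^{-1}\|_*\le\tau.
\]
Both $\bar m$ and $\kappa^G$ have samplers bounded by $L^{O(1)}$, of cost $(L/\tau)^{O(1)}$.
\end{lemma}

The objects $\bar m$ and $G$ are deterministic. They are the means of particle estimates, and they are never stored.

\begin{lemma}[Operations on samplers]\label{lem:factory}
\leavevmode
\begin{itemize}
\item[(a)] Let $|X|\le\sigma$ and $\alpha+w\le\E X\le\beta-w$, where $w>0$ and $-\sigma\le\alpha<\beta\le\sigma$ are known. From an expected $O(\sigma^2/w^2)$ independent copies of $X$ and operations, one can produce a variable in $\{\alpha,\beta\}$ with mean $\E X$.
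\item[(b)] Let a circuit of $O(1)$ tables be $M$-safe at an input that has samplers bounded by $M\ge2$. Then its output has a sampler bounded by $M^{O(1)}$ that uses an expected $M^{O(1)}$ operations and input samples. The procedure depends only on the circuit and on $M$.
\end{itemize}
\end{lemma}

The error $h^*=m^*-\bar m$ is a fixed point of the map
\begin{equation}\label{eq:H}
\Psi(h)=h+G\big(F(\bar m+h)-\bar m-h\big)=\Delta+Kh+Q(h),
\end{equation}
where Taylor's formula gives
\[
\Delta=G(F(\bar m)-\bar m),\qquad K=I-G(I-F'(\bar m)),\qquad
Q(h)=G\int_0^1(1-s)F''(\bar m+sh)[h,h]\,ds.
\]
For small $h$, both $Kh$ and $Q(h)$ are much smaller than $h$. We can therefore skip these two terms on most calls and scale them up on the others. This is Algorithm~\ref{alg:main}. Its parameters $\tau$ and $M$, and the samplers that it calls, are specified in the proof of Theorem~\ref{thm:main}.

\begin{algorithm}
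\caption{Unbiased stochastic GBP.}\label{alg:main}
\begin{algorithmic}[1]
\STATE On input $(e,x)$, return a sample of $\bar m_e(x)$ plus $\mathrm{Correct}(e,x)$.
\STATE \textbf{Procedure} $\mathrm{Correct}(e,x)$:
\STATE \quad Draw a sample $Z_0$ of $\Delta_e(x)$ with $|Z_0|\le2M\tau$.
\STATE \quad With probability $1-1/(4M)$, return $Z_0$.
\STATE \quad Otherwise, draw samples $Z_1$ of $(Kh)_e(x)$ and $Z_2$ of $Q(h)_e(x)$. Answer each request for a sample of $h_f(y)$ by a fresh call to $\mathrm{Correct}(f,y)$.
\STATE \quad Return $Z_0+4M(Z_1+Z_2)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $L$-stable local rule, Algorithm~\ref{alg:main} halts almost surely and is a sampler for $m^*$. Its output is bounded by $L^{O(1)}$ and its expected cost is $L^{O(1)}$.

In particular, under the assumptions of Lemma~\ref{lem:contr}, for every edge $e$ of the region graph and every $x$, a coin with head probability exactly $m^*_e(x)/(2B)$ can be flipped at an expected cost of at most
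\[
\Gamma=(Bv/\nu)^{O(1)},
\]
whatever the alphabet size.
\end{theorem}

\begin{proof}
Take $\bar m$, $G$ and $T$ from Lemma~\ref{lem:coarse}. We use the elementary bounds on $F$ and its derivatives near $\mc K$ that are collected in Lemma~\ref{lem:reg} of the Appendix. There is a number $M=(L\log(1/\tau))^{O(1)}$ for which the following three statements hold whenever $\tau,\rho\le1/M$.

\emph{1) Balls of radius $T+1$ have at most $M$ elements, and}
\[
\|\Delta\|_\infty\le M\tau,\qquad\|K\|_*\le M\tau,\qquad
\|\Psi'(h)-K\|_*\le M\rho\quad\text{for }\|h\|_\infty\le\rho.
\]
The bound on $\Delta$ follows from $F(m^*)=m^*$ and the Lipschitz bound on $F$. The other two follow from the Lipschitz bound on the density of $F'$ and the identities
\[
K=\big((I-J)^{-1}-G\big)(I-J)+G\big(F'(\bar m)-J\big),\qquad
\Psi'(h)-K=G\big(F'(\bar m+h)-F'(\bar m)\big).
\]

\emph{2) Both $\Delta$ and $\kappa^K$ have samplers bounded by $2M\tau$, of expected cost $(L/\tau)^{O(1)}$.} Indeed, Lemma~\ref{lem:factory}(b) gives samplers for $F(\bar m)$ and for the density of $F'(\bar m)$. Equation \eqref{eq:step} and the product formula \eqref{eq:product} then give samplers bounded by $M$ for $\Delta$ and $\kappa^K$. By statement 1, their means lie in $[-M\tau,M\tau]$. Lemma~\ref{lem:factory}(a) reduces their bounds to $2M\tau$ with $O(\tau^{-2})$ expected calls.

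\emph{3) Any sampler for $h$ bounded by $\rho$ yields a sampler for $Q(h)$ bounded by $M\rho^2$. In expectation, the latter uses at most $M$ samples of $h$ and $(L/\tau)^{O(1)}$ other operations.} To construct it, draw $s$ uniformly from $[0,1]$ and apply Lemma~\ref{lem:factory}(b) to $F''(\bar m+sh)[h/\rho,h/\rho]$. Multiply by $(1-s)\rho^2$, and apply $G$ by \eqref{eq:step}. The sampler for $h/\rho$ is bounded by one, so the bound on the number of calls does not depend on $\rho$.

Since $M$ is only polylogarithmic in $1/\tau$, we can fix $\tau=L^{-c}$, with $c=O(1)$, so that $48M^3\tau\le1$. Put $\rho=4M\tau$, which is at most $1/M$. The variable $Z_1$ is drawn by \eqref{eq:step} and statement 2, and $Z_2$ is drawn by statement 3.

Let $\mathrm{Correct}_0$ return zero. Let $\mathrm{Correct}_{n+1}$ be the procedure whose recursive calls go to $\mathrm{Correct}_n$. If $\mathrm{Correct}_n$ is bounded by $\rho$, then $\mathrm{Correct}_{n+1}$ is well defined and is bounded by
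\[
2M\tau+4M\big(2M^2\tau\rho+M\rho^2\big)=\frac\rho2+24M^3\tau\rho\le\rho.
\]
So all these procedures are bounded by $\rho$, and their means satisfy $h^{(n+1)}=\Psi(h^{(n)})$. The ball $\|h\|_\infty\le\rho$ contains $h^*$, and on this ball $\|\Psi'\|_*\le M\tau+M\rho\le1/2$. Therefore $h^{(n)}\to h^*$.

Each invocation makes at most $(1+M)/(4M)\le1/2$ recursive calls in expectation. Whether a call is made, and with which argument, is determined before its own randomness is drawn. Consequently, the expected number of calls at depth $j$ is at most $2^{-j}$. The expected cost of $\mathrm{Correct}_n$ is thus $L^{O(1)}$, uniformly in $n$.

Run $\mathrm{Correct}$ and $\mathrm{Correct}_n$ with the same randomness. They coincide unless depth $n$ is reached, which has probability at most $2^{-n}$. Hence $\mathrm{Correct}$ halts almost surely and is bounded by $\rho$. Its mean is $h^*$ by bounded convergence, and its expected cost is $L^{O(1)}$ by Fatou's lemma. Adding a sample of $\bar m$ proves the first claim.

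The second claim follows from Lemma~\ref{lem:contr} and from Lemma~\ref{lem:factory}(a) with $\alpha=0$, $\beta=2B$ and $w=1/B$.
\end{proof}

For the rest of this section, we work under the assumptions of Lemma~\ref{lem:contr}. Applying Theorem~\ref{thm:main} to each entry gives the following.

\begin{corollary}\label{cor:gain}
On every edge $P\to R$, an unbiased sample of the whole fixed-point message has expected cost at most $\Gamma d^{|R|}$. The exponent of $d$ is thus reduced by $|P\setminus R|$, which is at least twice the reduction $|P|-\eta_{PR}$ in \eqref{eq:eta}.
\end{corollary}

\begin{corollary}\label{cor:belief}
For every region $R$, an exact sample from the fixed-point belief $b_R^*$ can be drawn at an expected cost of $(Bv/\nu)^{O(1)}$.
\end{corollary}
\begin{proof}
Draw $x_R$ uniformly. Flip a coin of bias $\phi_a(x_a)/B$ for each factor in \eqref{eq:belief}, and a coin of bias $m_f^*(x_{R_f})/(2B)$ for each message. Accept if all coins show heads, and otherwise start again. The accepted value has law $b^*_R$. Since $\av{\Phi_R}\ge1/B$ and $m^*\ge1/B$, each trial succeeds with probability at least $B^{-O(1)}$.
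\end{proof}

\subsection{Convergence Rate of the Algorithm}
Let $Z^{(t)}_e(x)\in\{0,2B\}$ be independent samples of $m_e^*(x)$ given by Theorem~\ref{thm:main}, and set
\[
\hat m^{(t)}=\Big(1-\frac1t\Big)\hat m^{(t-1)}+\frac1tZ^{(t)},\qquad
\delta^{(t)}=\frac{\|\hat m^{(t)}-m^*\|_2^2}{\|m^*\|_2^2}.
\]
This recursion can be run on any chosen set of entries, at an expected cost of $O(\Gamma)$ per entry and iteration.

\begin{theorem}\label{thm:rate}
The sequence $\hat m^{(t)}$ has the following properties.
\begin{itemize}
\item[i)] $\E\hat m^{(t)}=m^*$ for every $t\ge1$, and $\hat m^{(t)}\to m^*$ almost surely.
\item[ii)] Every entry has mean square error at most $B^2/t$, and $\E\delta^{(t)}\le2B/t$.
\item[iii)] For $0<\theta<1$, with probability at least $1-\theta$,
\[
\delta^{(t)}\le\frac{4B+4B^2\log(1/\theta)}{t}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
The vector $\hat m^{(t)}$ is the average of $t$ independent bounded samples of $m^*$, which gives (i). An entry with mean $\mu$ has variance $\mu(2B-\mu)/t$. Since $\|m_e^*\|_2\ge\av{m_e^*}=1$, this gives (ii). Changing one vector $Z^{(s)}$ changes $\sqrt{\delta^{(t)}}$ by at most $2B/t$. By the bounded differences inequality,
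$\sqrt{\delta^{(t)}}\le\sqrt{2B/t}+B\sqrt{2\log(1/\theta)/t}$ with probability at least $1-\theta$. Squaring gives (iii).
\end{proof}

For comparison, the high-probability bound in \cite[Theorem~2]{hjn} is of order $\log t/(t\sqrt\theta)$.

\subsection{The Overall Complexity Compared with SGBP and GBP}
Fix $k$, $B$, $\nu$ and $v$. The costs of reaching mean square error $\epsilon$ on an edge $P\to R$ are as follows. In the first two rows, the other edges must be updated as well.
\begin{center}
\begin{tabular}{lcc}
\hline
 & One entry & Whole message\\
\hline
GBP \cite{yfw} & $O(d^{|P|}\log(1/\epsilon))$ & $O(d^{|P|}\log(1/\epsilon))$\\
SGBP \cite{hjn} & $O(d^{\eta_{PR}}/\epsilon)$ & $O(d^{\eta_{PR}}/\epsilon)$\\
Theorem~\ref{thm:rate} & $O(1/\epsilon)$ & $O(d^{|R|}/\epsilon)$\\
\hline
\end{tabular}
\end{center}
In the worst case, the last row cannot be improved when $\epsilon\ge d^{-|P\setminus R|}$. For smaller $\epsilon$, a constant fraction of the factor table must be read.

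\begin{theorem}\label{thm:lower}
Consider a region graph with one edge $P\to R$, where $1\le|R|<|P|$, and one factor on $P$ with values in $[1/2,3/2]$. Let $0<\epsilon\le1/50$ and $q=\min\{d^{|P\setminus R|},\lfloor1/(50\epsilon)\rfloor\}$. Any randomized algorithm that estimates a given entry of $m^*$ with mean square error at most $\epsilon$ on all such instances reads at least $q/2$ factor entries in expectation on one of them. For the guarantee $\E\|\hat m-m^*\|_2^2\le\epsilon$, the corresponding number is at least $d^{|R|}q/6$.
\end{theorem}
\begin{proof}
Here $\Upsilon$ is constant, so these instances satisfy our assumptions with $B=2$ and $\nu=v=1$. View the factor as a matrix with $D=d^{|R|}$ rows. Split its columns into $q$ blocks, of relative sizes $w_j\ge1/(2q)$, and form $\lfloor D/2\rfloor$ pairs of rows. For each pair $i$ and block $j$, draw an independent uniform sign $\sigma_{ij}$. On this block, give the two rows the values $1+\sigma_{ij}/2$ and $1-\sigma_{ij}/2$. An unpaired row is set to one. The factor has average one, so the two entries of $m^*$ in pair $i$ are $1\pm\frac12\sum_jw_j\sigma_{ij}$.

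A read reveals at most one sign. Given the transcript of the algorithm, the unrevealed signs are independent and uniform. Each adds at least $1/(16q^2)$ to the conditional variance of both entries of its pair. With at most $q/2$ expected reads, a paired entry therefore has mean square error at least $1/(32q)>\epsilon$. With at most $\lfloor D/2\rfloor q/2$ expected reads,
\[
\E\|\hat m-m^*\|_2^2\ge\frac2D\cdot\frac{\lfloor D/2\rfloor q}{2}\cdot\frac1{16q^2}\ge\frac1{48q}>\epsilon.
\]
Since $\lfloor D/2\rfloor\ge D/3$, averaging over the signs proves both claims.
\end{proof}

\begin{remark}
Our improvement concerns $d$ and $\epsilon$, the parameters in which \cite{nw,hjn} compare complexities. The degree of the polynomial $\Gamma$ grows quickly with $k$, and we make no claim about running times for moderate $d$. On graphs of exponential growth, $\Gamma$ is polynomial in $|\mc E_r|$, whereas the cost of one SGBP update does not depend on $|\mc E_r|$. If $B$ or $1/\nu$ grows with $d$, then so does $\Gamma$.
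\hfill{\small$\blacksquare$}
\end{remark}

\section{Examples}\label{sec:examples}
We give two families in which \eqref{eq:eta} shows no gain on any edge, while Theorem~\ref{thm:main} applies uniformly in $d$. Both use the following criterion.

\begin{lemma}\label{lem:weak}
Let $F$ be a local rule whose dependency graph has degree $O(1)$. Suppose that, when all factors equal one, $m^{(0)}$ is a fixed point, the circuits are $O(1)$-safe there, and $J_0=F'(m^{(0)})$ satisfies $\|J_0^t\|_*=O(2^{-t})$. Then there is $\beta>0$, depending only on $k$, such that $F$ is $O(v)$-stable whenever all factors take values in $[1-\beta,1+\beta]$.
\end{lemma}

\subsection{Factors of Higher Order}
Consider the Bethe region graph of a factor graph of bounded degree, in which each factor has $r\ge2$ variables and each variable belongs to at least two factors. Every edge has $|R|=1$ and $T_{PR}=P\setminus R$, so $\eta_{PR}=r$. When all factors equal one, $\Upsilon$ is constant and $J_0=0$. By Lemma~\ref{lem:weak}, for factors in $[1-\beta,1+\beta]$, an unbiased sample of an entry of the fixed point costs $(2v)^{O(1)}$ operations. One deterministic update costs $O(d^r)$.

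\subsection{Plaquettes on a Square Grid}
Consider a pairwise model on a large periodic square grid. The regions are the plaquettes $P$, their sides $\ell$, and the vertices $i$. This is the periodic version of the grid example in \cite{hjn}. On every edge, $T_{PR}$ contains all variables of the parent, so \eqref{eq:eta} gives a cost of $O(d^4)$ for the plaquette messages. The fixed points of $\Upsilon$ are not isolated here, because of the gauge symmetry identified in \cite{gauge}. We therefore use a damped rule that fixes the gauge.

Write $U_{P\ell}$ and $u_{\ell i}$ for the logarithms of the messages. For $i\in\ell\subset P$, let $\ell^i$ be the other side of $P$ at $i$. Decompose
\[
U_{P\ell}=\av{U_{P\ell}}+\sum_{i\in\ell}a_{P\ell i}(x_i)+U^\circ_{P\ell},
\]
where each $a_{P\ell i}$ has average zero and $U^\circ_{P\ell}$ has average zero in each of its two variables. Define
\[
(\Pi U)_{P\ell}=U^\circ_{P\ell}+\frac12\sum_{i\in\ell}\big(a_{P\ell i}+a_{P\ell^ii}\big).
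\]
Given $(U,u)$, let $u'$ be the logarithm of the update \eqref{eq:gbp} on the edges $\ell\to i$, shifted to have average zero. Define $U'$ in the same way from $(U,u')$. Our rule, started at zero, is
\[
F(U,u)=\Big(\Pi\,\frac{U+U'}2,\ u'\Big).
\]

When all factors equal one, the linearization at zero is
\[
u'_{\ell i}=\sum_{P\supset\ell}a_{P\ell i},\qquad U'_{P\ell}=-\sum_{i\in\ell}a_{P\ell^ii}.
\]
Hence $J_0(U,u)=(U^\circ/2,u')$, and $J_0^t(U,u)=(2^{-t}U^\circ,0)$ for $t\ge2$. Lemma~\ref{lem:weak} applies, with $v=O(1)$.

It remains to check that a fixed point of $F$ is a GBP fixed point. At such a point $u'=u$, so each $b_\ell$ has the marginals $b_i$. Also $\Pi(U'-U)=0$. Thus, up to a constant, $U'_{P\ell}-U_{P\ell}=\sum_{i\in\ell}g_{P\ell i}(x_i)$, with $g_{P\ell^ii}=-g_{P\ell i}$. By \eqref{eq:belief} and \eqref{eq:gbp}, the marginal of $b_P$ on $\ell$ is proportional to $b_\ell\exp(U'_{P\ell}-U_{P\ell})$. Computing its marginal at $i$ through $\ell=\{i,j\}$ and through $\ell^i=\{i,j'\}$ gives
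\[
2g_{P\ell i}(x_i)=\log\E_{b_{\ell^i}}\big[e^{g_{P\ell^ij'}}\mid x_i\big]-\log\E_{b_\ell}\big[e^{g_{P\ell j}}\mid x_i\big]+\text{const}.
\]
Let $\omega$ be the largest oscillation of the functions $g$. If $\omega>0$, each logarithm on the right has oscillation strictly below $\omega$, because the beliefs are positive. This gives $2\omega<2\omega$. So all the functions $g$ are constant, and the GBP equations hold.

Theorem~\ref{thm:main} now samples the logarithms of the fixed-point messages. Lemma~\ref{lem:factory} converts these samples into coins for the normalized messages, so the proofs of Corollary~\ref{cor:belief} and Theorem~\ref{thm:rate} apply. For all potentials with values in $[1-\beta,1+\beta]$, an exact sample from a plaquette belief thus costs $O(1)$ expected operations, independently of both the alphabet and the grid size.

\appendices
\section{Proofs}
\subsection{Densities and Circuits}
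The kernel $\pi_{ef}$ is stochastic and satisfies $d^{-|R_e|}\pi_{ef}(x,y)=d^{-|R_f|}\pi_{fe}(y,x)$. It therefore has norm one for both $\|\cdot\|_2$ and $\|\cdot\|_\infty$. By the Schur test, $\|A\|_*$ dominates both operator norms. The same identity shows that the density of the adjoint $A^\dagger$ is the transposed density, so $\|A^\dagger\|_*=\|A\|_*$. Also $\|I\|_*\le4^k$.

For a product of operators,
\begin{equation}\label{eq:product}
\kappa^{AA'}_{eg}(x,z)=\sum_f\sum_y\frac{\pi_{ef}(x,y)\pi_{fg}(y,z)}{\pi_{eg}(x,z)}\,\kappa^A_{ef}(x,y)\,\kappa^{A'}_{fg}(y,z).
\end{equation}
The ratio factorizes over the variables. A variable $i\in R_e\cap R_f\cap R_g$ contributes
\[
\frac12\one\{y_i=x_i\}+\frac{p(y_i,z_i)}{1+d\,\one\{x_i=z_i\}}.
\]
Any other $i\in R_f$ contributes $p(x_i,y_i)$, $p(y_i,z_i)$ or $1/d$. A variable in $(R_e\cap R_g)\setminus R_f$ contributes $2/(1+d\,\one\{x_i=z_i\})$, and all remaining variables contribute one. The total mass in $y$ is thus at most $2^k$, which proves that $\|\cdot\|_*$ is submultiplicative.

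Moreover, for each $f$, the sum over $y$ splits into at most $3^k$ terms. In each term, every $y_i$ is set to $x_i$, set to $z_i$, or averaged out. The coefficient lies in $[0,2^k]$ and depends only on $d$ and on the equalities $x_i=z_i$.

We call a circuit \emph{extended} if it may also use equality indicators, and may rename or identify the variables of an earlier table. Its tables still have $O(1)$ variables. Each summand $f$ in \eqref{eq:product} is then computed by an extended circuit of $O(1)$ tables. A \emph{$\zeta$-perturbed run} of a circuit is an evaluation in which an arbitrary table with entries in $[-\zeta,\zeta]$ is added to the result of each averaging gate.

\begin{lemma}\label{lem:reg}
Let the circuits of a local rule $F$ be $L$-safe on a convex set $\mc K$. The tables $F_e(m)$ and $F_e''(m)[w,w]$, and the density of each block of $F'(m)$, are computed by extended circuits of $O(1)$ tables. There is $M_0=L^{O(1)}$ such that the following holds when $m$ is within $1/M_0$ of $\mc K$ in $\|\cdot\|_\infty$, $\|w\|_\infty\le1$ and $0\le\zeta\le1/M_0$. The outputs of these circuits are $M_0$-Lipschitz in $m$ for $\|\cdot\|_\infty$. Every $\zeta$-perturbed run is $M_0$-safe and changes the output by at most $M_0\zeta$.
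\end{lemma}
\begin{proof}
Differentiating twice, gate by gate, gives the circuit for $F_e''(m)[w,w]$. For the density of $F'$, consider the derivative of one gate with respect to one argument. Its density is the ordinary partial derivative, or one for an averaging gate, multiplied by $\frac{2d}{d+1}\one\{x_i=y_i\}$ for each shared variable $i$. The chain rule and \eqref{eq:product} give the required circuit.

The only divisions in these circuits are by arguments of logarithms of $F$. Hence the circuits are $L^{O(1)}$-safe on $\mc K$. Each gate is $L^{O(1)}$-Lipschitz within distance $L^{-O(1)}$ of such values. The remaining claims follow by induction over the $O(1)$ gates.
\end{proof}

\subsection{From Contraction to Entrywise Stability}
\begin{proof}[Proof of Lemma~\ref{lem:contr}]
Let $\mc K$ be the closed convex hull of the iterates. On $\mc K$, messages lie in $[1/B,B]$. Since $\av{\Phi_{P\setminus R}}\ge B^{-k}\av{\Phi_P}$, we have $\av{Y_e}\ge B^{-O(1)}$, and the circuits are $B^{O(1)}$-safe. By Lemma~\ref{lem:reg}, $\|\Upsilon'(m)\|_2\le C$ on $\mc K$, for some $1\le C\le(Bv)^{O(1)}$.

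Let $A$ be the restriction of $\Upsilon'(m)$ to the space of tables of average zero. This space contains the image of $\Upsilon'(m)$. Put $|h|_\lambda^2=\sum_e\lambda^{-2|R_e|}\|h_e\|_2^2$. By the hypothesis and continuity, $|A|_\lambda\le1-\nu/2$ for all $m\in\mc K$, where $\lambda=1$ or $\lambda=\sqrt d$, according to the norm used.

Let $\mu=8kC/\nu$. If $\lambda\ge\mu^2$, write $A=\sum_{|j|\le k}A_j$, where $A_j$ consists of the blocks $(e,f)$ with $|R_f|-|R_e|=j$. Each $A_j$ is a block diagonal of $A$ when the indices are grouped by $|R_e|$. Therefore $\|A_j\|_2\le\min\{C,(1-\nu/2)\lambda^{-j}\}$, and
\[
|A|_\mu\le\sum_j\mu^j\|A_j\|_2\le1-\frac\nu2+\frac k\mu+\frac{kC}\mu\le1-\frac\nu4.
\]
In all cases, there is a single $\lambda'\in[1,\mu^2]$ such that $|A|_{\lambda'}\le1-\nu/4$ for every $m\in\mc K$. The norms $|\cdot|_{\lambda'}$ and $\|\cdot\|_2$ differ by a factor of at most $\mu^{2k}$. A product of $t$ Jacobians thus has norm at most $C\mu^{2k}(1-\nu/4)^{t-1}$, which gives \eqref{eq:stable}.
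\end{proof}

The next lemma is the step that removes $d$. A direct comparison of the norms $\|\cdot\|_2$ and $\|\cdot\|_*$ would lose a power of $d$.

\begin{lemma}\label{lem:wiener}
Let $M\ge2$. Consider tables on at most $k$ variables, indexed by a graph whose balls of radius $r$ have at most $M(r+1)^{k+1}$ elements.
\begin{itemize}
\item[(a)] If $H$ has reach two, $\|H\|_*\le M$ and $\|H\|_2\le1$, then $\|H^n\|_*\le(M(n+1))^{O(1)}$.
\item[(b)] If $A$ has reach one, $\|A\|_*\le M$ and $\|A^{-1}\|_2\le M$, then $\|A^{-1}\|_*\le M^{O(1)}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Fix $n\ge1$, and let $V$ bound the sizes of the balls of radius $2n$. An entry of $H^j$ is a sum over paths of length $j$ through states $(e,x)$. A path \emph{keeps} a variable if that variable occurs in all its states, always with the same value. The kept set of a concatenation is the intersection of the kept sets. Let $W_S^j$ be the part of $H^j$ that comes from paths with kept set exactly $S$. Define
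\[
\omega_S^{ef}(x,y)=\one\{S\subseteq R_e\cap R_f,\ x_S=y_S\}\,d^{|S|-|R_f|}.
\]
This kernel copies the variables in $S$ and redraws the others. Hence, entrywise,
\begin{equation}\label{eq:omega}
\omega_S^{ef}\omega_{S'}^{fg}\le\omega_{S\cap S'}^{eg},\qquad
\sum_S\omega_S^{ef}=2^{|R_e\cap R_f|}\pi_{ef},\qquad
|W_S^1|\le M\omega_S.
\end{equation}
The last inequality uses $p(a,a)\le1$ and $p(a,b)\le1/d$ for $a\ne b$.

We show by downward induction on $|S|$ that $|W_S^j|\le(M(n+1))^{O(1)}\omega_S$ for $1\le j\le n$. For $|S|>k$, we have $W_S^j=0$. Now fix $S$, and suppose that $|W^j_{S'}|\le\beta\omega_{S'}$ for all $S'\supsetneq S$, where $\beta\ge1$.

Let $D_a$ be the sum over paths of length $a$ with kept set $S$ whose proper prefixes of positive length all keep more than $S$. Define $\tilde D_a$ in the same way with suffixes. Then $D_1=W_S^1$, and for $a\ge2$,
\[
D_a=\sum_{S'\supsetneq S}\ \sum_{S'':\,S'\cap S''=S}W_{S'}^{a-1}W_{S''}^1.
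\]
A symmetric formula holds for $\tilde D_a$. By \eqref{eq:omega}, $|D_a|,|\tilde D_a|\le\beta'\omega_S$, where $\beta'=4^kVM\beta$.

Let $N_0=I$ and $N_j=\sum_{S'\supsetneq S}W_{S'}^j$ for $j\ge1$. Let $H_S=\sum_{\xi\in\mc X^S}P_\xi HP_\xi$, where $P_\xi$ restricts to the states that contain $S$ and have $x_S=\xi$. These are mutually orthogonal projections, so $\|H_S\|_2\le1$. The positive powers of $H_S$ sum over the paths that keep at least $S$.

Cut a path with kept set $S$ after its shortest nonempty prefix with kept set $S$. If the remainder is nonempty and also has kept set $S$, cut it before its shortest nonempty suffix with this property. This decomposition is unique, and it gives
\begin{equation}\label{eq:cut}
W_S^j=\sum_{a=1}^jD_aN_{j-a}+\sum_{a,b\ge1,\ a+b\le j}D_aH_S^{j-a-b}\tilde D_b.
\end{equation}
The first sum is at most $n2^kV\beta\beta'\omega_S$ in absolute value. A term of the second sum vanishes unless its endpoints $(e,x)$ and $(g,z)$ both contain $S$ and agree on it. In that case it is the inner product of $\varphi$ with $H_S^{j-a-b}\psi$, where
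\[
\varphi_f(y)=d^{|R_f|}D_a(e,x;f,y),\qquad\psi_f(y)=\tilde D_b(f,y;g,z).
\]
Each of these vectors is supported on at most $V$ tables, and on a fraction $d^{-|S|}$ of each table. Thus
\[
\|\varphi\|_2\le\beta'\sqrt V\,d^{|S|/2},\qquad\|\psi\|_2\le\beta'\sqrt V\,d^{|S|/2-|R_g|}.
\]
By the Cauchy--Schwarz inequality, the term is at most $V\beta'^2\omega_S$ in absolute value. Hence
\[
|W_S^j|\le\big(n2^kV\beta\beta'+n^2V\beta'^2\big)\omega_S.
\]
The induction has $k+1$ levels, so the bound stays polynomial in $M(n+1)$. Summing over $S$ with \eqref{eq:omega}, and over the at most $V$ blocks in a row or column, proves (a).

(b) Let $H=I-M^{-2}A^\dagger A$ and $\gamma=1-M^{-4}$. Then $H$ is self-adjoint with spectrum in $[0,\gamma]$, it has reach two, and $\|H\|_*=O(1)$. Part (a), applied to $H/\gamma$ after enlarging its parameter by a constant factor, gives $\|H^n\|_*\le(M(n+1))^{O(1)}\gamma^n$. Now sum the series $A^{-1}=M^{-2}\sum_{n\ge0}H^nA^\dagger$.
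\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Take $t+1$ copies of the message vector, indexed by $s=0,\dots,t$. Join $(e,s)$ to $(f,s')$ when both coordinates are at distance at most one. Balls of radius $r$ have at most $2L(r+1)^{k+1}$ elements. Define
\[
(Ah)_0=h_0,\qquad(Ah)_s=h_s-e^{1/(2L)}F'(m_s)h_{s-1}.
\]
This operator has reach one, and $\|A\|_*\le L^{O(1)}$ by Lemma~\ref{lem:reg}. Its inverse is block triangular, with $(s,s')$ block $e^{(s-s')/(2L)}F'(m_s)\cdots F'(m_{s'+1})$. Summing \eqref{eq:stable} over the block diagonals gives
\[
\|A^{-1}\|_2\le L\sum_{j\ge0}e^{-j/(2L)}\le3L^2.
\]
By Lemma~\ref{lem:wiener}(b), $\|A^{-1}\|_*\le L^{O(1)}$, uniformly in $t$. The $(t,0)$ block gives the first claim.

By multilinearity, the same bound holds when each Jacobian is replaced by an average of Jacobians over a segment in $\mc K$. The difference $m^{(t+1)}-m^{(t)}$ is a product of $t$ such averages applied to $m^{(1)}-m^{(0)}$. Its entries are therefore at most $L^{O(1)}e^{-t/(2L)}$ in absolute value. This proves convergence at the stated rate to a fixed point in $\mc K$. The difference of two fixed points in $\mc K$ is invariant under one such average, whose powers tend to zero. Hence the fixed point is unique.
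\end{proof}

\subsection{The Coarse Solution}
\begin{lemma}\label{lem:particle}
Let $M\ge2$ and $0<\zeta\le1$. Consider an extended circuit without inputs, in which each table depends on at most $s$ tables, including itself. Suppose that every $\zeta$-perturbed run is $M$-safe. Then there are random tables $\hat z$, bounded by $M$, and a random $\zeta$-perturbed run $\tilde z$, such that
\[
\E|\hat z(x)-\tilde z(x)|\le\zeta
\]
for every table and every entry $x$. An independent copy of any one entry $\hat z(x)$ can be generated with $(sM/\zeta)^{O(1)}$ operations.
\end{lemma}
\begin{proof}
Clip the arguments and results of the pointwise gates to $[-M,M]$. Clip arguments of $\log$ further to $[1/M,M]$, and arguments of $\exp$ to $[-M,\log M]$. This does not change any safe run, and it makes each gate $M$-Lipschitz in each argument.

For each averaging gate, draw $N$ uniform symbols, independently of the other gates. Replace the average by the empirical average over these symbols, using the same symbols for all entries of the gate. This defines $\hat z$. To obtain $\hat z(x)$, we need only entries whose arguments are coordinates of $x$ or symbols drawn at the relevant gates. The cost is thus $(sN)^{O(1)}$.

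At an averaging gate, let $\xi$ be the empirical average of its argument in $\hat z$, minus the exact average of that argument. The symbols of the gate are independent of its argument. Hoeffding's inequality gives
\[
\Pr(|\xi(x)|>\zeta)\le2e^{-N\zeta^2/(2M^2)},\qquad\text{and always }|\xi(x)|\le2M.
\]
Let $\tilde z$ be the run with exact averages and perturbations $\xi\,\one\{|\xi|\le\zeta\}$. Consider the quantity $\max_x\E|\hat z(x)-\tilde z(x)|$. A pointwise gate multiplies its largest previous value by at most $2M$. An averaging gate adds at most $4Me^{-N\zeta^2/(2M^2)}$, and a renaming does not increase it. It is therefore at most
\[
4Ms(2M)^se^{-N\zeta^2/(2M^2)}.
\]
This is at most $\zeta$ for some $N=(sM/\zeta)^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Consider the extended circuit that computes $m^{(1)},\dots,m^{(T)}$, then the density of $F'(m^{(T)})$, and then the densities of
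\[
G_0=I,\qquad G_{t+1}=I+F'(m^{(T)})G_t\qquad(t<T).
\]
Only the blocks of $G_t$ within reach $t$ are formed. By the growth bound, each table depends on $(LT)^{O(1)}$ others. We mark the tables of an arbitrary $\zeta$-perturbed run with tildes. By Lemma~\ref{lem:uniform}, there is $M_1=L^{O(1)}$ such that
\[
\sum_{t\ge0}\ \sup_{m_1,\dots,m_t\in\mc K}\|F'(m_t)\cdots F'(m_1)\|_*\le M_1.
\]

Let $y_t=\tilde m^{(t)}-m^{(t)}$. As long as $\|y_t\|_\infty\le1/M_0$, Lemma~\ref{lem:reg} gives
\[
y_{t+1}=F'(m^{(t)})y_t+r_t,\qquad\|r_t\|_\infty\le M_0\big(\zeta+\|y_t\|_\infty^2\big).
\]
Since $y_0=0$, it follows that $\|y_{t+1}\|_\infty\le M_0M_1(\zeta+\max_{s\le t}\|y_s\|_\infty^2)$. If $\zeta\le(2M_0M_1)^{-2}$, induction gives $\|y_t\|_\infty\le2M_0M_1\zeta$ for all $t\le T$. With Lemmas~\ref{lem:uniform} and~\ref{lem:reg}, we conclude that the final messages and the computed Jacobian $\tilde J$ satisfy
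\[
\max\big\{\|\tilde m^{(T)}-m^*\|_\infty,\ \|\tilde J-J\|_*\big\}\le\theta,\qquad
\theta=L^{O(1)}\big(\zeta+e^{-T/(2L)}\big).
\]

Next, $\tilde G_{t+1}=I+\tilde J\tilde G_t+E_t$, where $\|E_t\|_*\le(LT)^{O(1)}\zeta$ by \eqref{eq:product}. Unrolling this recursion around $J$ gives
\[
\tilde G_t-\sum_{j=0}^tJ^j=\sum_{s<t}J^{t-1-s}\big((\tilde J-J)\tilde G_s+E_s\big).
\]
Suppose that $M_1(2M_1\theta+(LT)^{O(1)}\zeta)\le1$. By induction, this quantity bounds the norm $\|\cdot\|_*$ of the left side, and $\|\tilde G_t\|_*\le2M_1$. Also, the tail $\sum_{j>T}J^j$ has norm at most $L^{O(1)}e^{-T/(2L)}$.

Choose $T=\lceil cL\log(L/\tau)\rceil$ and then $\zeta=(\tau/L)^{c'}$, with large constants $c$ and $c'$. Every $\zeta$-perturbed run is then $L^{O(1)}$-safe and satisfies
\[
\|\tilde m^{(T)}-m^*\|_\infty\le\tau/2,\qquad\|\tilde G_T-(I-J)^{-1}\|_*\le\tau/2.
\]
Apply Lemma~\ref{lem:particle}, and define $\bar m=\E\hat m^{(T)}$ and $G=\E\hat G_T$, where the hats denote the particle tables of that lemma. By convexity, the last two bounds also hold for $\E\tilde m^{(T)}$ and $\E\tilde G_T$. These differ from $\bar m$ and $G$ by at most $\zeta$ and $(LT)^{O(1)}\zeta$ in the respective norms. Both differences are at most $\tau/2$ when $c'$ is large. The particle evaluations are the required samplers.
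\end{proof}

\subsection{Operations on Samplers}
We use the following result of Huber \cite[Theorem~1]{huber}. Given $C>1$, $0<\varepsilon<1$ and a coin of unknown bias $p\le(1-\varepsilon)/C$, one can flip a coin of bias $Cp$ with at most $9.5C/\varepsilon$ flips in expectation. His algorithm uses $O(1)$ further operations per flip.

\begin{proof}[Proof of Lemma~\ref{lem:factory}]
(a) Rescale $[-\sigma,\sigma]$ to $[0,1]$, together with $\alpha$, $\beta$ and $w$. One copy of $X$ then gives a coin of bias $p=\E X$. A fair mixture gives a coin of bias $(1-p+\alpha)/2$. Since $1-p+\alpha\le1-w$, we can double this bias with $O(1/w)$ flips. The complement has bias $p-\alpha$. Unless $\beta-\alpha=1$, multiply this bias by $1/(\beta-\alpha)$, which takes $O(1/w)$ flips of the new coin. Return $\beta$ on heads and $\alpha$ on tails.

(b) We prove the claim for extended circuits, one gate at a time. For a sum or a product, combine independent samples. For an average, sample at one uniformly chosen symbol. Renamings and equality indicators are immediate.

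For $e^\mu$, safety gives $-M\le\mu\le\log M$. Let $b=1+\log M$ and $\lambda=b+M+1$. By (a), we have independent samples $X_j\in[-M-1,b]$ of $\mu$. Draw $N$ from the Poisson law of mean $\lambda$, and return
\[
e^b\prod_{j=1}^N\Big(1-\frac{b-X_j}\lambda\Big).
\]
This lies in $[0,eM]$ and has mean $e^\mu$.

For $\log\mu$, use (a) to obtain samples $X_j\in[1/(2M),2M]$. Let $q=1-1/(4M^2)$. Draw $N\ge1$ with $\Pr(N=n)=(1-q)q^{n-1}$, and return
\[
\log(2M)-\frac1{N(1-q)q^{N-1}}\prod_{j=1}^N\Big(1-\frac{X_j}{2M}\Big).
\]
By the power series of the logarithm, the mean is $\log\mu$. The output is bounded by $\log(2M)+4M^2$, and $\E N=4M^2$.

Each gate increases the bound and the expected cost at most polynomially, and there are $O(1)$ gates.
\end{proof}

\subsection{Weak Interactions}
\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Let $\|J_0^t\|_*\le C2^{-t}$ for all $t\ge0$, and let $\mc K=\{m:\|m-m^{(0)}\|_\infty\le r\}$. Apply the proof of Lemma~\ref{lem:reg} with the factors treated as additional inputs. For a small constant $r$ and $\beta\le r$, the circuits are $O(1)$-safe on $\mc K$, and $\|F'(m)-J_0\|_*\le1/(4C)$ there. Expanding a product of $t$ Jacobians around $J_0$ bounds its norm by
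\[
\sum_{j=0}^t\binom tjC^{j+1}2^{-(t-j)}(4C)^{-j}=C(3/4)^t.
\]
We also have $\|m^{(1)}-m^{(0)}\|_\infty=O(\beta)$. While the iterates remain in $\mc K$, their increments are therefore $O(\beta(3/4)^t)$. For small enough $\beta$, these increments sum to at most $r$, so the iterates never leave $\mc K$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{yfw} J. S. Yedidia, W. T. Freeman, and Y. Weiss, ``Constructing free-energy approximations and generalized belief propagation algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~7, pp.~2282--2312, 2005.
\bibitem{welling} M. Welling, ``On the choice of regions for generalized belief propagation,'' in \emph{Proc. UAI}, 2004.
\bibitem{nw} N. Noorshams and M. J. Wainwright, ``Stochastic belief propagation: A low-complexity alternative to the sum-product algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~4, pp.~1981--2000, 2013.
\bibitem{hjn} F. Haddadpour, M. Jafari Siavoshani, and M. Noshad, ``Low-complexity stochastic generalized belief propagation,'' arXiv:1605.02046, 2016.
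\bibitem{diak} J. Diakonikolas, ``Solving stochastic fixed-point equations with high probability,'' arXiv:2607.09097, 2026.
\bibitem{im} A. Ihler and D. McAllester, ``Particle belief propagation,'' in \emph{Proc. AISTATS}, 2009, pp.~256--263.
\bibitem{ifs} A. Ihler, A. Frank, and P. Smyth, ``Particle-based variational inference for continuous systems,'' in \emph{Proc. NIPS}, 2009.
\bibitem{ltd} T. Lienart, Y. W. Teh, and A. Doucet, ``Expectation particle belief propagation,'' in \emph{Proc. NIPS}, 2015.
\bibitem{grill} J.-B. Grill, O. D. Domingues, P. M\'enard, R. Munos, and M. Valko, ``Planning in entropy-regularized Markov decision processes and games,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{bjkk} C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse, ``Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems,'' \emph{Appl. Math. Optim.}, vol.~91, art.~26, 2025.
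\bibitem{onestate} ``The cost of solving a discounted Bellman equation at one state,'' arXiv:2612.24076, 2026.
\bibitem{sw} Y. Syed and G. Wang, ``Optimal randomized multilevel Monte Carlo for repeatedly nested expectations,'' in \emph{Proc. ICML}, 2023.
\bibitem{gk} K. Gr\"ochenig and A. Klotz, ``Norm-controlled inversion in smooth Banach algebras, I,'' \emph{J. London Math. Soc.}, vol.~88, 2013.
\bibitem{ss} C. E. Shin and Q. Sun, ``Differential subalgebras and norm-controlled inversion,'' arXiv:1911.08679, 2019.
\bibitem{kuts} A. A. Kutsenko, ``Algebra of multidimensional periodic operators with defects,'' \emph{J. Math. Anal. Appl.}, vol.~428, 2015.
\bibitem{halton} J. H. Halton, ``Sequential Monte Carlo,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, 1962.
\bibitem{mckean} H. P. McKean, ``Application of Brownian motion to the equation of Kolmogorov--Petrovskii--Piskunov,'' \emph{Comm. Pure Appl. Math.}, vol.~28, 1975.
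\bibitem{ko} M. S. Keane and G. L. O'Brien, ``A Bernoulli factory,'' \emph{ACM Trans. Model. Comput. Simul.}, vol.~4, pp.~213--219, 1994.
\bibitem{np} S. Nacu and Y. Peres, ``Fast simulation of new coins from old,'' \emph{Ann. Appl. Probab.}, vol.~15, pp.~93--115, 2005.
\bibitem{huber} M. Huber, ``Nearly optimal Bernoulli factories for linear functions,'' \emph{Combin. Probab. Comput.}, vol.~25, 2016; arXiv:1308.1562.
\bibitem{bprf} A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead, ``Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes,'' \emph{J. Roy. Statist. Soc. B}, vol.~68, 2006.
\bibitem{gauge} E. Dom\'inguez, A. Lage-Castellanos, R. Mulet, F. Ricci-Tersenghi, and T. Rizzo, ``Characterizing and improving generalized belief propagation algorithms on the 2D Edwards--Anderson model,'' \emph{J. Stat. Mech.}, P12007, 2011.
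\end{thebibliography}
\end{document}
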